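\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Peven}{P_{\mathrm{even}}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\conv}{conv}

\title{Parity Polytopes under Arbitrary Ordering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ermel and Walter described the convex hull of the binary vectors of even weight whose entries are ordered along disjoint chains. We give a complete outer description for every partial order and, more generally, for bounded integer variables subject to arbitrary difference constraints. The inequalities come from systems of paths in the constraint graph. If this graph has no $K_4$ minor, as is the case for every order whose Hasse diagram is a forest, then it suffices to require that certain sums of slacks are at least $1$. For binary variables these inequalities can be separated in linear time. In contrast, constraint graphs of treewidth $3$ can force exponentially large coefficients. The descriptions extend to constraints that exclude one residue class for an arbitrary modulus.
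\end{abstract}

\section{Introduction}

The \emph{even parity polytope} is the convex hull of the binary vectors with an even number of ones. Its outer description is due to Jeroslow~\cite{Jer}. Motivated by the binarization of integer variables, Ermel and Walter~\cite{EW} split the variables into groups $x^{(i)}$ and ordered each group as a chain $1\ge x^{(i)}_1\ge x^{(i)}_2\ge\dots\ge0$. Write $\lambda_i:=x^{(i)}_1-x^{(i)}_2+x^{(i)}_3-\dotsb$. Their main theorem says that the convex hull of the even solutions is described by the chain constraints and
\begin{equation}\label{eq:EW}
 \sum_{i\notin I}\lambda_i+\sum_{i\in I}(1-\lambda_i)\ge1
 \qquad\text{for all sets $I$ of groups with $|I|$ odd.}
\end{equation}
Their proof glues polytopes along single coordinates, which requires the chains to be disjoint. Complete descriptions are also known for two simultaneous parity constraints, by Frede, Kaibel and Merkert~\cite{FKM}, and for one equation modulo $3$, by Rosnes and Helmling~\cite{RH}. In all these results the underlying polytope is a product of simplices.

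Here we allow arbitrary ordering constraints. Let $[n]:=\{1,\dots,n\}$, let $D=(V,A)$ be a loopless digraph on $V:=\{0\}\cup[n]$, possibly with parallel arcs, and let $\ell\in\Z^A$. For $x\in\R^n$ we put $x_0:=0$ and define
\[
 s_a(x):=\ell_a+x_u-x_v\quad\text{for }a=(u,v)\in A,
 \qquad P:=\{x\in\R^n\mid s_a(x)\ge0\text{ for all }a\in A\}.
\]
An arc of length $0$ expresses $x_u\ge x_v$, and arcs at node $0$ express bounds. We always assume that $P$ is nonempty and bounded. It is integral by total unimodularity. Given $T\subseteq V$, we call an integer vector $x$ \emph{even} or \emph{odd} according to the parity of $x(T):=\sum_{v\in T}x_v$. Our object is
\[
 \Peven:=\conv\{x\in P\cap\Z^n\mid x\text{ is even}\}.
\]
Adding node $0$ to $T$ or removing it changes nothing, so we assume that $|T|$ is even. The setting of~\cite{EW} is the case in which $[n]\subseteq T$ and $D$ consists of directed cycles of total length $1$ that meet only in node $0$.

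One can optimize over $\Peven$ in polynomial time, since this is a bimodular integer program~\cite{AWZ}. The integer hulls of such programs are much less understood. Cevallos, Weltge and Zenklusen~\cite{CWZ} showed that they need not have extended formulations of polynomial size, and N\"agele, N\"obel and Zenklusen~\cite{NNZ} recently exhibited facets with many different coefficients. We are not aware of an earlier outer description of $\Peven$ even for binary variables ordered along a tree.

\paragraph{Outline.}
Section~\ref{sec:outer} contains the main theorem, a description of $\Peven$ in the original space for all $D$, $\ell$ and $T$. Its second part gives a simpler description if $D$ has no $K_4$ minor. That part is proved in Section~\ref{sec:sp}, where we also recover~\eqref{eq:EW}. Section~\ref{sec:odd} treats odd parities and other moduli, and Section~\ref{sec:sep} gives a linear-time separation algorithm. Section~\ref{sec:strength} shows that the simpler description cannot be extended to larger treewidth, and that $K_4$ is the precise obstruction.

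\section{Outer Description}\label{sec:outer}

The starting point is that slacks along a path bound the difference of its end variables. A \emph{$p$-$q$-path} $Q$ in $D$ may traverse arcs in either direction. Let $Q^+$ and $Q^-$ be its forward and backward arcs, and let its \emph{length} be $\ell(Q):=\ell(Q^+)-\ell(Q^-)$. With $s_F:=\sum_{a\in F}s_a$, telescoping gives
\begin{equation}\label{eq:tele}
 s_{Q^+}(x)-s_{Q^-}(x)=\ell(Q)+x_p-x_q .
\end{equation}
A \emph{path system of order $k\ge1$} consists of
\begin{itemize}
\item[(a)] a partition $M$ of $T$ into pairs, and integers $d_{pq}=-d_{qp}$ for $\{p,q\}\in M$, such that $\sum_{\{p,q\}\in M}|d_{pq}|$ is odd;
\item[(b)] for each of the two orderings $(p,q)$ of each pair in $M$, a list of $k$ not necessarily distinct $p$-$q$-paths of length $d_{pq}$.
\end{itemize}
Let $\mu_a$ be the largest number of paths \emph{in a single list} that traverse $a$ forward. The associated \emph{path inequality of order $k$} is
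\begin{equation}\label{eq:path}
 \sum_{a\in A}\mu_a s_a(x)\ge k .
\end{equation}
For each $k$ there are finitely many such inequalities, since $\mu\in\{0,\dots,k\}^A$.

We call a graph \emph{series-parallel} if it has no $K_4$ minor or, equivalently, if its treewidth is at most $2$. For $D$ these notions refer to the underlying undirected graph, including node $0$.

\begin{theorem}\label{thm:main}
Let $D$, $\ell$ and $T$ be as above.
\begin{itemize}
\item[(i)] A point of $P$ lies in $\Peven$ if and only if it satisfies all path inequalities. Those of order at most $n^{n/2}$ suffice.
\item[(ii)] If $D$ is series-parallel, then those of order $1$ suffice.
\end{itemize}
\end{theorem}

The proof of~(i) rests on two lemmas. With Section~\ref{sec:odd} in mind, we phrase them using \emph{labels} $\gamma_v$, $v\in V$, from an abelian group $\Gamma$, with $\gamma(V)=0$. A set $U\subseteq V$ is \emph{active} if $\gamma(U)\ne0$. For $\Peven$ we take $\Gamma=\Z/2\Z$ and the incidence vector $\gamma=\chi^T$, so that $U$ is active if and only if $|U\cap T|$ is odd.

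In a network on $V$ with nonnegative arc capacities, let $\kappa(U)$ be the capacity leaving $U$. We call the network a \emph{cover} if $\kappa(U)\ge1$ for all active $U$. We will use the standard identity
\begin{equation}\label{eq:sub}
 \kappa(U)+\kappa(W)=\kappa(U\cap W)+\kappa(U\cup W)+\kappa(U\setminus W:W\setminus U),
\end{equation}
whose last term is the total capacity of the arcs joining the two sets in either direction.

For $z\in P\cap\Z^n$ let $A_z:=\{a\in A\mid s_a(z)=0\}$. For $y\in\R_+^{A_z}$, the network $N(z,y)$ contains each $a\in A_z$ with capacity $y_a$, together with a reversed copy of capacity $1$. The first lemma localizes the problem at a vertex of $P$. This idea is due to Veselov and Chirkov~\cite{VC} for bimodular programs.

\begin{lemma}\label{lem:local}
For every $\hat x\in P\setminus\Peven$ there are an odd point $z\in P$ and a vector $y\in\R_+^{A_z}$ such that $N(z,y)$ is a cover, $\sum_{a\in A_z}y_as_a(\hat x)<1$, and $ky$ is integral for a positive integer $k\le n^{n/2}$.
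\end{lemma}

\begin{proof}
Let $c^\top x\ge c_0$ be valid for $\Peven$ and violated by $\hat x$, and let $z$ be a vertex of $P$ minimizing $c^\top x$. Then $c^\top z<c_0$, so $z$ is odd. Scale the inequality so that $c_0=c^\top z+1$. A basic optimal dual solution is a vector $y\in\R_+^{A_z}$ with at most $n$ nonzero entries and
\[
 c^\top(x-z)=\sum_{a\in A_z}y_as_a(x)\qquad\text{for all }x\in\R^n .
\]
In particular, the right-hand side is less than $1$ at $\hat x$.

Let $U$ be an active set that no arc of $A_z$ enters, and define $x_v:=z_v+\chi^U_v-\chi^U_0$. Compared with $z$, the slack increases by $1$ on arcs leaving $U$ and decreases by $1$ on arcs entering $U$. The latter have slack at least $1$ at $z$, so $x\in P$. Moreover, $\sum_vx_v\gamma_v=\sum_vz_v\gamma_v+\gamma(U)$, so $x$ is even. Hence
\[
 y(\delta^{\mathrm{out}}(U)\cap A_z)=c^\top(x-z)\ge1 .
\]
Let $Y\subseteq\R_+^{A_z}$ be the polyhedron defined by the inequalities $y(\delta^{\mathrm{out}}(U)\cap A_z)\ge1$ for all such $U$. Every point of $Y$ yields a cover, because each remaining active set is left by a reversed copy.

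Our $y$ dominates a convex combination of vertices of $Y$. Since $s(\hat x)\ge0$, we may replace $y$ by one of these vertices and keep the strict inequality at $\hat x$. The support does not grow. The nonzero entries of $y$ now solve a nonsingular $0/1$ system of size at most $n$. Cramer's rule and Hadamard's inequality give the bound on $k$.
\end{proof}

The second lemma turns the cut condition into connectivity between pairs of nodes. It is closely related to the work on odd submodular minimization by Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS} and by Goemans and Ramakrishnan~\cite{GR}, who reduce that problem to separating two elements. We give a direct proof of the form we need.

\begin{lemma}\label{lem:classes}
The node set of a cover can be partitioned into inactive classes such that $\kappa(U)\ge1$ whenever $U$ separates two nodes of the same class.
\end{lemma}

\begin{proof}
Let $\mathcal F:=\{U\subseteq V\mid\kappa(U)<1\}$, which contains $V$, and let $L\subseteq\Z^V$ be the additive group generated by the vectors $\chi^U$, $U\in\mathcal F$. For $U,W\in\mathcal F$, identity~\eqref{eq:sub} shows that $U\cap W$ or $U\cup W$ lies in $\mathcal F$. In both cases $\chi^{U\cap W}=\chi^U+\chi^W-\chi^{U\cup W}$ lies in $L$. By bilinearity, $L$ is closed under entrywise multiplication.

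Put two nodes into the same class if no member of $\mathcal F$ separates them. The incidence vector of a class is a product of vectors $\chi^U$ and $\chi^V-\chi^U$ with $U\in\mathcal F$, so it lies in $L$. All members of $\mathcal F$ are inactive, so the homomorphism $\xi\mapsto\sum_v\xi_v\gamma_v$ vanishes on $L$. Thus every class is inactive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first check validity. Consider a path system and an even point $x\in P$. Since $\sum_{\{p,q\}\in M}|x_q-x_p|\equiv x(T)\equiv0\pmod2$, some pair satisfies $x_q-x_p\ne d_{pq}$. After exchanging $p$ and $q$ if necessary, we have $d_{pq}+x_p-x_q\ge1$. By~\eqref{eq:tele}, each of the $k$ paths $Q$ in the list of $(p,q)$ satisfies $s_{Q^+}(x)\ge1$. Summing over this list gives~\eqref{eq:path}.

Now let $\hat x\in P\setminus\Peven$. Take $z$, $y$ and $k$ from Lemma~\ref{lem:local}, and apply Lemma~\ref{lem:classes} to $N(z,y)$. Each class contains an even number of nodes of $T$, so we can choose $M$ with every pair inside a class. Put $d_{pq}:=z_q-z_p$. Condition~(a) holds because $z$ is odd.

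After multiplication by $k$ all capacities are integers, and every cut separating a pair of $M$ has capacity at least $k$. For each ordered pair $(p,q)$, the max-flow min-cut theorem therefore gives $k$ directed $p$-$q$-paths in $N(z,y)$ that together use each $a\in A_z$ at most $ky_a$ times. We read them as paths in $D$, with reversed copies becoming backward arcs. By~\eqref{eq:tele} at $z$, they have length $d_{pq}$. The resulting path system has $\mu_a\le ky_a$ on $A_z$ and $\mu_a=0$ elsewhere. Hence $\hat x$ violates its inequality.
\end{proof}

\section{Series-Parallel Graphs}\label{sec:sp}

To prove part~(ii) we decompose a cover into integral ones. Let $G=(V,E)$ be a loopless graph, possibly with parallel edges, with labels $\gamma$ as before. The two directions of an edge are its \emph{darts}. A set $O$ containing at most one dart of each edge is a \emph{good orientation} if every weak component of $(V,O)$, including every isolated node, is strongly connected and inactive. Given nonnegative weights on the darts, we write $w_e$ for the sum of the two weights of $e$, and $\kappa(U)$ for the weight leaving $U$.

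\begin{lemma}\label{lem:orient}
Let $G$ be series-parallel, and suppose that
\begin{itemize}
\item[(C1)] $w_e\le1$ for all $e\in E$,
\item[(C2)] $\kappa(U)\ge1$ for all active $U\subseteq V$,
\item[(C3)] $\kappa(U)\ge w_e$ for all $U\subseteq V$ and all edges $e$ of the cut $\delta(U)$.
\end{itemize}
Then there is a random good orientation that contains each dart with probability equal to its weight.
\end{lemma}

Related integrality theorems for series-parallel graphs are due to Chopra~\cite{Cho} and Hadjar~\cite{Had} for strongly connected subgraphs, and to Mahjoub~\cite{Mah} and Ba\"iou and Mahjoub~\cite{BM} for $2$-edge-connected subgraphs. There one prescribed node set has to be connected, whereas a good orientation may choose its components. We use the usual series and parallel reductions, and handle this freedom by changing the labels in the parallel step.

\begin{proof}
We use induction on $|V|+|E|$, the case $|V|=1$ being trivial. A simple graph without a $K_4$ minor has a node of degree at most $2$~\cite{Dir}, so one of the following cases applies.

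\medskip\noindent
\textbf{Case 1}: A node $t$ has degree at most $1$.
If $t$ is incident with an edge $e$, then (C3) gives $w_e=\kappa(\{t\})+\kappa(V\setminus\{t\})\ge2w_e$, so $w_e=0$. In any case $\kappa(\{t\})=0$, and $\gamma_t=0$ by (C2). We delete $t$ and apply induction.

\medskip\noindent
\textbf{Case 2}: $G$ is simple and a node $t$ has exactly two neighbors $u$ and $v$.
Denote the weight of a dart $(i,j)$ by $w(i,j)$. Condition (C3) for $\{t\}$ and the edge $ut$ gives $w(t,v)\ge w(u,t)$. For $V\setminus\{t\}$ and the edge $tv$ it gives the reverse inequality. Thus $w(u,t)=w(t,v)$, and by symmetry $w(v,t)=w(t,u)$.

Contract $tv$ into $v$, adding the two labels. This preserves (C1)--(C3), so induction applies. In the resulting orientation, replace a dart of the former edge $ut$ by the corresponding directed path through $t$. All probabilities are then correct. The node $t$ is isolated with positive probability only if $\kappa(\{t\})=w_{ut}<1$, and then $\gamma_t=0$. Hence the orientation is good.

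\medskip\noindent
\textbf{Case 3}: Two edges $e_1,e_2$ join the same nodes $u$ and $v$.
Call darts from $u$ to $v$ \emph{forward} and darts from $v$ to $u$ \emph{backward}. Let $f_i$ and $b_i$ be the forward and backward weights of $e_i$, and put $f:=f_1+f_2$ and $b:=b_1+b_2$. Let $\kappa_0$ be the cut function of $G_0:=G-e_1-e_2$. We will replace $e_1$ and $e_2$ by a single edge $e'$.

Throughout this case, $U$ ranges over the sets containing $u$ but not $v$, and $W$ over those containing $v$ but not $u$. Thus $\kappa(U)=\kappa_0(U)+f$ and $\kappa(W)=\kappa_0(W)+b$. Let $U^*$ and $W^*$ minimize $\kappa_0$ among these sets, with values $\alpha:=\kappa_0(U^*)$ and $\beta:=\kappa_0(W^*)$. We have
\begin{align}
 \kappa_0(U)+\kappa_0(W)&\ge1&&\text{if }\gamma(U)+\gamma(W)\ne0,\label{eq:one}\\
 \kappa_0(U)+\kappa_0(W)&\ge w_e&&\text{for each edge $e$ of $G_0$ in }\delta(U)\cup\delta(W).\label{eq:two}
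\end{align}
To see this, apply~\eqref{eq:sub} to $\kappa_0$, which agrees with $\kappa$ on $U\cap W$ and $U\cup W$. In~\eqref{eq:one}, one of these two sets is active, and (C2) applies. In~\eqref{eq:two}, either $e$ lies in the cut of one of these sets, and (C3) applies, or $e$ joins $U\setminus W$ and $W\setminus U$.

\smallskip
\emph{New labels.}
Put $g:=\gamma(U^*)$ if $\alpha+\beta<1$, and $g:=0$ otherwise. Let $\gamma'_u:=\gamma_u-g$ and $\gamma'_v:=\gamma_v+g$, and keep all other labels. If $\alpha+\beta<1$, then~\eqref{eq:one} yields $\gamma(W^*)=-g$, so $\gamma'(U^*)=\gamma'(W^*)=0$. Applying (C2) to $U^*$ and $W^*$ gives
\begin{equation}\label{eq:shift}
 f\ge1-\alpha>\beta\quad\text{and}\quad b\ge1-\beta>\alpha\qquad\text{if }g\ne0 .
\end{equation}

\smallskip
\emph{New weights.}
For $S\subseteq V$ let $\rho(S):=1$ if $\gamma'(S)\ne0$. Otherwise let $\rho(S)$ be the largest $w_e$ over the edges of $G_0$ in $\delta(S)$, or $0$ if there are none. Define
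\[
 \hat f:=\max\bigl\{0,\max_U(\rho(U)-\kappa_0(U))\bigr\},\qquad
 \hat b:=\max\bigl\{0,\max_W(\rho(W)-\kappa_0(W))\bigr\}.
\]
We claim that
\begin{equation}\label{eq:hat}
 \hat f\le\min\{f,\beta\},\qquad\hat b\le\min\{b,\alpha\},\qquad\hat f+\hat b\le1 .
\end{equation}
For $\hat f\le\beta$ we need $\rho(U)\le\kappa_0(U)+\beta$ for all $U$. This is clear if $\alpha+\beta\ge1$, since $\rho\le1$. It follows from~\eqref{eq:two} if $\gamma'(U)=0$. In the remaining case, $\gamma(U)+\gamma(W^*)=\gamma'(U)\ne0$, and~\eqref{eq:one} applies. The bound $\hat f\le f$ follows from (C2) and (C3) if $g=0$, and from $\hat f\le\beta$ and~\eqref{eq:shift} otherwise. The bounds on $\hat b$ are symmetric. Finally, $\hat f\le\min\{1,\beta\}$ and $\hat b\le\max\{0,1-\beta\}$ give the last inequality.

We give $e'$ the forward weight $f'$ and the backward weight $b'$, where
\[
 \tau:=\min\{1,\ f+b,\ f+\alpha,\ b+\beta\},\qquad
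 f':=\max\{\hat f,\tau-b\},\qquad b':=\max\{\hat b,\tau-f\}.
\]
By~\eqref{eq:hat} we have $f'\le\beta$ and $b'\le\alpha$. Also $f'+b'\le\tau$, because~\eqref{eq:hat} and $\tau\le f+b$ bound each of the four sums
\[
 \hat f+\hat b,\qquad\hat f+\tau-f,\qquad\tau-b+\hat b,\qquad2\tau-f-b
\]
by $\tau$. In particular, (C1) holds in $G':=G_0+e'$. The weight leaving a set $U$ in $G'$ is $\kappa_0(U)+f'$. This is at least $\rho(U)$ and at least $\alpha+f'\ge b'+f'$. The sets $W$ are symmetric, and nothing changes for sets that do not separate $u$ and $v$. So (C2) and (C3) hold for $G'$ and $\gamma'$. Induction gives a random orientation $O'$ of $G'$ that is good for $\gamma'$.

\smallskip
\emph{Restoring $e_1$ and $e_2$.}
Introduce an auxiliary edge $e_0$ between $u$ and $v$ with weights $(f_0,b_0):=(b',f')$. Then
\[
 f_0+f_1+f_2\ge\tau,\qquad b_0+b_1+b_2\ge\tau,\qquad f_i+b_i\le\tau\quad(i=0,1,2).
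\]
For $i=1,2$ the last inequality uses (C1), and (C3) for $U^*$ and $W^*$. Up to signs, the matrix of this system is the incidence matrix of $K_{2,3}$, which is totally unimodular. So if $\tau>0$, the six weights divided by $\tau$ are a convex combination of $0/1$ solutions of the system with right-hand sides $1$. Consequently there is a random set $R$ of darts of $e_0,e_1,e_2$, with at most one per edge, such that
\begin{itemize}
\item each dart occurs with probability equal to its weight, and
\item with probability $\tau$ the set $R$ contains both a forward and a backward dart, and otherwise it is empty.
\end{itemize}
The state of $e_0$ in $R$ (forward, backward or absent) has the same distribution as the reversed state of $e'$ in $O'$. We couple $R$ and $O'$ so that these two states agree. Let $O$ consist of the darts of $O'$ in $G_0$ and the darts of $R$ on $e_1$ and $e_2$. Then $O$ has the required probabilities.

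If $O'$ uses $e'$, then $O$ contains a dart of $e_1$ or $e_2$ in the same direction. If $O'$ does not use $e'$ and $R\ne\emptyset$, then $e_1$ and $e_2$ form a directed cycle in $O$. In both situations the components of $O$ are strongly connected unions of components of $O'$, and $u$ and $v$ lie in the same one. So $\gamma$ and $\gamma'$ have the same sum on each component, and $O$ is good. Finally, $R=\emptyset$ has positive probability only if $\tau<1$. Since~\eqref{eq:shift} gives $\tau=1$ whenever $g\ne0$, we then have $\gamma'=\gamma$, and $O=O'$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\hat x\in P\setminus\Peven$, and take $z$ and $y$ from Lemma~\ref{lem:local}. Lower the capacities of $N(z,y)$ one after another, as far as possible while keeping a cover. Afterwards every arc of positive capacity leaves an active set $W$ with $\kappa(W)=1$. Regard each arc as a separate edge whose opposite dart has weight $0$. The resulting graph is series-parallel and satisfies (C1) and (C2).

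Condition (C3) is immediate unless $U$ is inactive and $e$ is an arc of positive capacity entering $U$. In that case choose $W$ for $e$ as above. Then $e$ runs from $W\setminus U$ to $U\setminus W$. Since $\gamma(U\cap W)+\gamma(U\cup W)=\gamma(W)\ne0$, one of these two sets is active. So~\eqref{eq:sub} gives $\kappa(U)+1\ge1+w_e$, as required.

Let $O$ be the random good orientation from Lemma~\ref{lem:orient}. It consists of arcs of $N(z,y)$, and $F:=O\cap A_z$ contains each $a\in A_z$ with probability at most $y_a$. Hence some outcome satisfies $s_F(\hat x)<1$. For this outcome, pair the nodes of $T$ within the components of $O$, put $d_{pq}:=z_q-z_p$, and choose a directed path in $O$ for each ordered pair. As in part~(i), this is a path system, now of order $1$. It has $\mu\le\chi^F$, so $\hat x$ violates its inequality.
\end{proof}

The result can be stated without paths. Call $F\subseteq A$ \emph{blocking} if the face $\{x\in P\mid s_F(x)=0\}$ contains no even point. Then $s_F(x)\ge1$ is valid for $\Peven$, since slacks are integers at integer points. Every path inequality of order $1$ has this form, and we obtain the following.

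\begin{corollary}\label{cor:block}
If $D$ is series-parallel, then
\[
 \Peven=\{x\in P\mid s_F(x)\ge1\text{ for all inclusionwise minimal blocking sets }F\}.
\]
\end{corollary}

Adding one node to a forest gives treewidth at most $2$. So the corollary covers all orders whose Hasse diagram is a forest, with any orientation of the edges and any integer bounds on the variables.

For disjoint chains it is the theorem of~\cite{EW}. Number the arcs on the cycle of the $i$-th chain $0,1,2,\dots$, starting at node $0$. At an integer point whose $i$-th chain has $j$ ones, arc $j$ has slack $1$ and all other arcs of the cycle are tight. A set containing a whole cycle gives a redundant inequality. Any other minimal blocking set must fix the parity of each chain, and therefore takes from each cycle either exactly the odd-numbered or exactly the even-numbered arcs. Their slacks add up to $\lambda_i$ and $1-\lambda_i$, respectively. The set is blocking if and only if the second choice is made an odd number of times, which gives~\eqref{eq:EW}.

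\section{Odd Parities and Other Moduli}\label{sec:odd}

Let $\Gamma$ be any abelian group, let $\gamma_1,\dots,\gamma_n,r\in\Gamma$, and define
\[
 P_{\ne}:=\conv\Bigl\{x\in P\cap\Z^n\Bigm|\sum_{v=1}^nx_v\gamma_v\ne r\Bigr\}.
\]
For $\Gamma=\Z/2\Z$ this gives both the even and the odd polytope, and for $\Gamma=\Z/m\Z$ it excludes one residue class modulo $m$. Prescribing a residue for $m>2$ is a different problem, which we do not treat. In the definition of a path system we replace (a) by
\begin{itemize}
\item[(a$'$)] a set $M$ of pairs of nodes, and integers $d_{pq}=-d_{qp}$, such that every $x\in\Z^n$ with $x_q-x_p=d_{pq}$ for all $\{p,q\}\in M$ satisfies $\sum_vx_v\gamma_v=r$.
\end{itemize}
A set $F$ is now blocking if $s_F$ vanishes at no integer point of $P_{\ne}$ that satisfies $\sum_vx_v\gamma_v\ne r$.

\begin{corollary}
With these definitions, Theorem~\ref{thm:main} and Corollary~\ref{cor:block} hold for $P_{\ne}$.
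\end{corollary}

\begin{proof}
By (a$'$), each integer point with $\sum_vx_v\gamma_v\ne r$ has a pair with $x_q-x_p\ne d_{pq}$. This is all that the validity proof uses.

For completeness, choose $\gamma_0$ so that $\gamma(V)=0$. The proof of Lemma~\ref{lem:local} now yields a vertex $z$ with $\sum_vz_v\gamma_v=r$. The point constructed there from an active set $U$ has label sum $r+\gamma(U)\ne r$, so the rest of that proof is unchanged. Lemmas~\ref{lem:classes} and~\ref{lem:orient} were proved for arbitrary $\Gamma$. Let $M$ consist of all pairs within a class in part~(i), and of all pairs within a component in part~(ii), with $d_{pq}:=z_q-z_p$. If $x$ satisfies the equations in (a$'$), then $x-z$ is constant on each of these inactive sets. Hence $\sum_vx_v\gamma_v=\sum_vz_v\gamma_v=r$, and (a$'$) holds. The paths are chosen as before.
\end{proof}

\section{Separation}\label{sec:sep}

The linear running time that~\cite{EW} achieves for chains carries over to series-parallel constraints on binary variables. Given Corollary~\ref{cor:block}, a standard dynamic program suffices.

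\begin{theorem}
Let $D$ be series-parallel, let $P\subseteq[0,1]^n$, and let $\hat x\in P$. With $O(n+|A|)$ arithmetic operations one can either conclude that $\hat x\in\Peven$ or find a blocking set $F$ with $s_F(\hat x)<1$.
\end{theorem}

\begin{proof}
We minimize $s_F(\hat x)$ over all blocking sets. A tree decomposition of width at most $2$ can be found in linear time~\cite{Bod}. We bring it into the usual rooted form with $O(n+|A|)$ bags. Here the root and the leaves are empty, each step introduces a node, forgets a node, introduces an arc or joins two equal bags, and every arc is introduced exactly once.

Fix a bag and a subset $F$ of the arcs introduced in its subtree. Consider all binary assignments to the nodes of that subtree that respect $x_0=0$ and satisfy the introduced constraints, those in $F$ with equality. For each assignment, record its restriction to the bag and the parity of its sum over the forgotten nodes of $T$. Call the set of all records the \emph{profile} of $F$.

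There are at most $16$ possible records, so the number of profiles is bounded by a constant. The profile at a bag is determined by the profiles at its children and, if an arc is introduced, by whether that arc belongs to $F$. We can thus compute the least weight $s_F(\hat x)$ of every profile in constant time per bag. At the root, $F$ is blocking if and only if its profile has no record of even parity. Backtracking yields a minimizer.
\end{proof}

\section{Strength of Low-Order Inequalities}\label{sec:strength}

We finally show that large orders are needed in Theorem~\ref{thm:main}(i), and that the hypothesis of part~(ii) is sharp. Both results use the following observation.

\begin{lemma}\label{lem:denom}
Let $\phi\colon\R^m\to\R^n$ be an affine map with integer coefficients and $\phi(0)\in P$. Suppose that $c^\top\xi\ge1$ holds on $\phi^{-1}(\Peven)$, with equality at $m$ linearly independent points of this set. Then every finite system of inequalities that defines $\Peven$ within $P$ contains an inequality $\psi(x)\ge0$ with
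\[
 \psi(\phi(\xi))=\theta\,(c^\top\xi-1)\qquad\text{for some }\theta>0\text{ and all }\xi\in\R^m.
\]
If $\psi$ has integer coefficients, then $\theta c$ is integral. If it is a path inequality of order $k$, then also $\theta\le k$.
\end{lemma}

\begin{proof}
Let $\bar\xi$ be the barycenter of the $m$ points. For $0<\varepsilon\le1$ we have $\phi((1-\varepsilon)\bar\xi)\in P\setminus\Peven$. So one inequality $\psi\ge0$ of the system is violated for arbitrarily small $\varepsilon$. Then $\psi\circ\phi$ vanishes at $\bar\xi$, hence at all $m$ points, and hence on the hyperplane $c^\top\xi=1$. This gives the stated form, and $\theta c$ is integral if $\psi$ has integer coefficients. For a path inequality, $\theta=-\psi(\phi(0))=k-\sum_a\mu_as_a(\phi(0))\le k$.
\end{proof}

\begin{theorem}\label{thm:exp}
For every $h\ge1$ there is a system of ordering constraints on $n=43h+1$ binary variables, with $[n]\subseteq T$ and $D$ of treewidth at most $3$, for which the path inequalities of order less than $2^h$ do not suffice. Moreover, every finite description of $\Peven$ by integer inequalities has a coefficient of absolute value at least $2^{h-2}$.
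\end{theorem}

\begin{proof}
We first build a poset $H$, in which ``$p$ is below $q$'' stands for $x_p\le x_q$. For $i\in[h]$ take elements $u_i,v_i,w_i$, and two elements $m_i,t_i$ below both $v_i$ and $w_i$. The \emph{links} are the $3h$ sets
\[
 \{u_i,v_i\},\ \{u_i,w_i\}\quad(i\in[h]),\qquad\{m_1\},\qquad\{m_i,u_{i-1}\}\quad(2\le i\le h).
\]
For each link $L$ add two elements $t_L,t'_L$ below all members of $L$. Then $|H|=11h$. We call the $7h$ elements $t_i,t_L,t'_L$ \emph{terminals}. Define nonnegative weights by
\[
 c(v_i)=c(w_i)=2^{-i},\qquad c(u_i)=1-2^{-i},\qquad c(t_i)=1-2^{1-i},
\]
and $c=0$ elsewhere. Let $\up t$ consist of $t$ and all elements above it. Each of the up-closed sets
\begin{equation}\label{eq:tight}
 \up t_L,\qquad\up t'_L,\qquad\up t_L\cup\up t'_L,\qquad\up t_i,\qquad\up t_i\cup\{m_i\}
\end{equation}
has weight $1$. Their incidence vectors span $\R^H$. Indeed, taking differences shows that a vector $\eta$ orthogonal to all of them vanishes at all $t_L$, $t'_L$ and $m_i$. The links then give $\eta(v_i)=\eta(w_i)=-\eta(u_i)$, $2\eta(v_1)=0$, and $2\eta(v_i)=\eta(v_{i-1})$ for $i\ge2$. So these entries vanish, and the sets $\up t_i$ give $\eta=0$.

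Now add a \emph{twin} below each element of $H$, three \emph{leaves} below each terminal, and one isolated element $*$. This makes $43h+1$ elements. Let $D$ encode the stated relations and the bounds $0\le x\le1$. Each block of $D-0$ with an edge is a single edge, a $4$-cycle, or a triangle $u_iv_iw_i$ whose edges have been doubled and subdivided. Thus $D-0$ is series-parallel, and $D$ has treewidth at most $3$.

Let $\xi$ be indexed by $H$ and the leaves, with $c=0$ on the leaves. Let $\phi(\xi)$ extend $\xi$ by giving each twin the value of its original and setting $x_*=1$. Then $\phi(0)\in P$, and the image of $\phi$ meets $\Peven$ in a face. The vertices of this face correspond to the binary vectors $\xi$ that respect the order and have an odd number of leaves equal to $1$. Such a vector equals $1$ on $\up t$ for some terminal $t$, so $c^\top\xi\ge1$.

Equality holds for each set in~\eqref{eq:tight}, extended by one or by all three leaves of a terminal in it. Differences of these points span the leaf coordinates, so the points span the whole space. Lemma~\ref{lem:denom} applies, and $c(v_h)=2^{-h}$ forces $\theta\ge2^h$. This proves the first claim. For the second, the coefficients of $\psi$ at $v_1$ and at its twin add up to $\theta/2\ge2^{h-1}$.
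\end{proof}

An \emph{extension} of a graph is obtained by repeatedly doubling and subdividing edges.

\begin{theorem}
Let $G$ be a connected graph. The path inequalities of order $1$ suffice for all instances $(D,\ell,T)$ whose underlying graph is an extension of $G$ if and only if $G$ has no $K_4$ minor.
\end{theorem}

\begin{proof}
Extensions of series-parallel graphs are series-parallel, so one direction is Theorem~\ref{thm:main}(ii).

For the other, first let $G=K_4$ with nodes $0,v_1,v_2,v_3$. For each pair $\{i,j\}\subseteq[3]$ introduce a node $q_{ij}$ above $v_i$ and $v_j$. For each $i\in[3]$ introduce a node $p_i$ and, for each $u\in\{0,v_i\}$, a quadruple of nodes $t$ with $x_u\le x_t\le x_{p_i}$. Let $T$ be the union of the six quadruples. To make $P$ bounded, accompany each constraint $x_u\ge x_v$ by $x_u\le x_v+1$. The graph is an extension of $K_4$, and $0\in P$. We claim that all odd points of $P$ satisfy
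\begin{equation}\label{eq:k4}
 \sum_{i=1}^3(x_{p_i}-x_{v_i})+\tfrac12(x_{q_{12}}+x_{q_{13}}+x_{q_{23}})\ge1 .
\end{equation}
Let $\nu_1\ge\nu_2\ge\nu_3$ be the values $x_{v_i}$ in sorted order. Since $x_{p_i}\ge\max\{0,x_{v_i}\}$ and $x_{q_{ij}}\ge\max\{x_{v_i},x_{v_j}\}$, the left-hand side is at least
\[
 \max\{\nu_1,0\}+\tfrac12|\nu_2|+\max\{-\nu_3,0\}.
\]
This is at least $1$ unless all $\nu_i$ vanish. In that case oddness forces $x_{p_i}\ge1$ for some $i$, and~\eqref{eq:k4} holds as well.

On the nine coordinates outside $T$, the vectors $\chi^{\{p_i\}}$, $-\chi^{\{v_i\}}$ and $\chi^{\{p_i,v_i,q_{ij},q_{il}\}}$, where $\{i,j,l\}=[3]$, are linearly independent and satisfy~\eqref{eq:k4} with equality. Each leaves two consecutive values available for some quadruple, and so extends to an odd point of $P$. Differences of the odd extensions of the vectors $\chi^{\{p_i\}}$ span the coordinates in $T$. Hence the odd points that are tight for~\eqref{eq:k4} span $\R^n$.

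Let $\phi$ be the translation by the unit vector of a node of $T$. Passing from $P$ to $\phi(P)$ changes only $\ell$, and turns odd points into even ones. For the translated instance, Lemma~\ref{lem:denom} and the coefficient $\frac12$ show that an inequality of order at least $2$ is needed.

If $G$ merely has a $K_4$ minor, partition its nodes into four connected, pairwise adjacent parts. Replace each edge inside a part by two opposite arcs of length $0$, which makes the variables of that part equal. Carry out the construction above on one edge between each two parts, and turn all remaining edges into arcs so long that their constraints are redundant. This only duplicates coordinates of the previous polytope. Composing $\phi$ with the duplication, we can apply Lemma~\ref{lem:denom} again.
\end{proof}

\end{document}
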